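# Pairwise Independence Has Its Price

Claude

*Autonomous unpublished manuscript*

## A Tight Bound for Random Machine Assignment with Release Dates

**Abstract.** Schulz and Skutella obtained a 2-approximation for minimizing total weighted completion time on identical machines with release dates by sending every job to a uniformly random machine. They noted that pairwise independent choices suffice. We determine how far the factor 2 can be lowered under this hypothesis.

Suppose that jobs are assigned uniformly and pairwise independently, and that each machine is then sequenced optimally, off-line and without preemption. The supremum of the expected ratio to the optimum, over all instances, numbers of machines, and such distributions, is exactly $\rho\approx1.9145$, the root of $\rho\ln\frac{\rho}{\rho-1}=\rho-\frac12$. The best previous lower bound was $e/(e-1)\approx1.58$. Since Im and Li achieve 1.8786 with full independence, pairwise independence is strictly weaker. Our upper bound extends to unrelated machines, relative to the nonpreemptive time-indexed LP. We also show that no sequencing rule that ignores the weights beats 2 for all pairwise independent assignments.

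## 1 Introduction

The analysis of a randomized algorithm often uses only pairwise independence, which allows the random choices to be made by a simple hash function. When a better analysis uses more independence, one would like to know whether it has to. This question has been studied closely in hashing, see, e.g., [PT16]. We answer it for the random assignment of jobs to machines.

The model is $P\,|\,r_j\,|\sum w_jC_j$. There are $m$ identical machines, and job $j$ has a processing time $p_j>0$, a release date $r_j\ge0$, and a weight $w_j\ge0$. It must run without interruption on one machine, starting no earlier than $r_j$. The cost of a schedule with completion times $C_j$ is $\sum_jw_jC_j$, and OPT denotes the least cost. We call a random assignment *pairwise uniform* if the machines of the jobs are uniformly distributed and pairwise independent. The *cost of an assignment* is the least cost of a schedule that respects it.

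Schulz and Skutella [SS97] interpret an LP solution as a table of assignment probabilities. On identical machines all these probabilities are $1/m$, and their analysis bounds the expected cost of every pairwise uniform assignment by $2\,\mathrm{OPT}$. For unrelated machines they obtain the factor $2+\varepsilon$, which Skutella [Sku01] reduced to 2. Im and Li [IL16] reached 1.8786 with a stronger LP, fully independent assignments, and a better sequencing rule. Applied to an optimal schedule spread evenly over identical machines, their analysis gives the same bound for the fully independent uniform assignment. They also proved that independent rounding can lose a factor $e/(e-1)$. As far as we know, no better bounds than $e/(e-1)$ and 2 were known for pairwise uniform assignments.

We close this gap. Let $\rho>1$ be the unique solution of
$$\rho\ln\frac{\rho}{\rho-1}=\rho-\frac12, \tag{1}$$
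and put
$$c=\rho-1,\qquad g=2-\rho,\qquad \delta=\ln(\rho/c).$$
Then $1.9144<\rho<1.9146$ and $0.7387<\delta<0.739$. We show that every pairwise uniform assignment has expected cost at most $\rho\,\mathrm{OPT}$, and that no smaller factor holds for all $m$. Thus the guarantee of [SS97] can be improved under its original hypothesis, but no sequencing method brings it down to that of [IL16]. Moreover, any improvement must use the weights when sequencing. In particular, the rule of Im and Li does not beat 2 under pairwise independence.

Several ingredients come from earlier work. Our first instance is a variant of that in [IL16], which resembles a single machine example of Goemans et al. [GQS+02]. We combine it with linear hashing [CW79]. The upper bound uses random offsets [IL16], exponential densities [CMNS01, GQS+02], and Smith's rule with postponed release dates [MS04]. The new elements are a differential equation that adapts a job's offset to the work of higher priority, and an amortized estimate of idle time. The latter replaces the product formula through which full independence enters in [IL16].

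Section 2 contains the lower bounds. Section 3 presents the sequencing algorithm and derives its guarantee from two lemmas, which are proved in Sections 4 and 5.

## 2 Lower Bounds for Identical Parallel Machines

Our first example combines two losses. Usually the long jobs land on distinct machines, and each of them conflicts with a stream of short jobs. Occasionally all long jobs land on the same machine. We use real data; by continuity and scaling they can be made integral.

**Theorem 1.** *For every $\varepsilon>0$ there are an instance of $P\,|\,r_j\,|\sum w_jC_j$ and a pairwise uniform assignment whose expected cost is at least $(\rho-\varepsilon)\,\mathrm{OPT}$.*

*Proof.* Let $m$ be a prime. There are $m-1$ long jobs $(0,y)$, $y=1,\dots,m-1$, with release date 0, processing time 1, and weight 1. For $i=1,\dots,m$ there is a group of $m$ short jobs $(i,y)$, $y\in\mathbb Z_m$, each with release date $i\delta/m$, processing time $\delta/m^2$, and weight
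$$\int_{(i-1)\delta/m}^{i\delta/m}e^{\delta-t}\,dt .$$
Give each long job its own machine and put all short jobs on the remaining one. Group $i$ is then finished by time $(i+1)\delta/m$, so
$$\mathrm{OPT}\le m-1+m\int_0^\delta\Big(t+\frac{2\delta}m\Big)e^{\delta-t}dt\le m(e^\delta-\delta)+1 .$$

Draw $a,b_0,\dots,b_m$ independently and uniformly from $\mathbb Z_m$, and send job $(i,y)$ to machine $ay+b_i$. This assignment is pairwise uniform.

If $a=0$, the long jobs share a machine and cost at least $m(m-1)/2$.

If $a\ne0$, then $m-1$ machines each receive one long job and one job from every group. Consider such a machine, and let $\sigma$ be the starting time of its long job. If $\sigma\le\delta$, every short job released after $\sigma$ must wait until $\sigma+1$. The cost on this machine is therefore at least
$$\sigma+1+\int_0^\sigma te^{\delta-t}dt+(\sigma+1)\int_\sigma^\delta e^{\delta-t}dt=e^\delta .$$
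If $\sigma>\delta$, it is at least $\delta+1+\int_0^\delta te^{\delta-t}dt=e^\delta$ as well.

Hence the expected cost is at least $(1-\frac1m)(m-1)e^\delta+\frac{m-1}2$. As $m\to\infty$, the quotient of our two bounds tends to $(e^\delta+\frac12)/(e^\delta-\delta)$. This equals $\rho$, because $ce^\delta=\rho$ and $\rho\delta=\rho-\frac12$. □

Call a sequencing rule *weight-blind* if the possibly random schedule it produces on a machine depends only on $m$, the release dates and processing times of the instance, and the set of jobs on that machine.

**Theorem 2.** *For every weight-blind rule and every $\varepsilon>0$ there are an instance with unit processing times and a pairwise uniform assignment on which the rule has expected cost at least $(2-\varepsilon)\,\mathrm{OPT}$.*

*Proof.* Fix a large integer $T$, let $L=T^2+1$, and let $m$ be large in terms of $T$. Release $m$ unit jobs at each of the times $0,\dots,T-1$, and put $n=mT$. For all weights, $\mathrm{OPT}=\sum_jw_j(r_j+1)$.

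Apply the rule to a uniformly random set of $L$ jobs. Let $\gamma_j$ be the expected completion time of $j$, given that $j$ is in the set. Then $\sum_j\gamma_j\ge n(L+1)/2$, whereas $\sum_j(r_j+1)=n(T+1)/2$. Choose $j$ with $\gamma_j\ge(r_j+1)(L+1)/(T+1)$.

With probability $q=(n-1)/(m(L-1))<1/T$, put $j$ on a machine with $L-1$ uniformly chosen other jobs. Otherwise, leave $j$ alone on its machine. The remaining jobs are placed on the other $m-1$ machines in one of two ways:

- They are spread as evenly as possible, in random order. Then at most $mT(T-1)/2+O_T(1)$ pairs of jobs other than $j$ share a machine.
- They are all put on one machine. Then at least $\binom{n-L}2$ such pairs share a machine.

For large $m$, the number $\frac1m\binom{n-1}2=mT^2/2-O_T(1)$ lies between these bounds. By symmetry, some mixture of the two ways makes every pair of jobs other than $j$ share a machine with probability exactly $1/m$. The choice of $q$ ensures the same for pairs containing $j$. After a uniformly random permutation of the machines, the assignment is pairwise uniform. Moreover,
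$$\frac{E[C_j]}{r_j+1}\ge1-q+q\,\frac{L+1}{T+1}\ge1-\frac1T+\frac{T-1}{T+1}.$$
It remains to give $j$ weight 1 and all other jobs sufficiently small weights. □

In this instance, spreading each job evenly over the machines at its release date solves the LPs of [SS97] and [IL16] optimally for all weights. With this solution, the sequencing steps of Algorithm R in [SS97] and of the nonpreemptive algorithm in [IL16] are weight-blind. Theorem 2 therefore applies to both.

## 3 A Matching Upper Bound

It suffices to study one machine. Consider jobs $1,\dots,n$, numbered by nonincreasing ratio $w_j/p_j$. Job $j$ comes with a number $x_j>0$ and an interval $R_j=(s_j,s_j+p_j]$, where $s_j\ge0$. The machine receives a random set $S$ of jobs. We assume that
$$\sum_{j:\,t\in R_j}x_j\le1\quad\text{for all }t, \tag{2}$$
$$\Pr(j\in S)=x_j,\qquad \Pr(j,k\in S)\le x_jx_k\quad\text{for }j\ne k. \tag{3}$$

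The algorithm gives each job $j\in S$ an *arrival time* $\tau_j\ge s_j$. The *queue* of a set of jobs is an imaginary machine that processes only these jobs, in order of arrival and as early as their arrival times allow. A *busy period* is a maximal interval in which the queue works. Adding jobs to the set never makes a busy time idle.

**Algorithm DELAY**

1) For $k\in S$ in increasing order, define a distribution function $F_k$ as follows. Let $\pi_k(t)$ be the probability that the queue of $\{l\in S:l<k\}$ is busy at time $t$ when the $\tau_l$ are drawn independently from the $F_l$. Starting from $F_k(s_k)=0$, solve
$$p_kF_k'(t)=c+\big(1-\tfrac13\pi_k(t)\big)F_k(t) \tag{4}$$
up to the time $d_k$ at which $F_k$ reaches 1.
2) Draw the arrival times $\tau_k$, $k\in S$, independently from the $F_k$.
3) Whenever the machine is free and jobs that have arrived are waiting, start the one with the smallest index.

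Coincidences, such as one job arriving exactly when another finishes, have probability zero and are ignored. Let $f_k=F_k'$, and put
$$\alpha=1-\frac1{3\rho}>0.8258,\qquad \kappa=\frac c{3\rho}>0.159 .$$

**Lemma 3.** *Fix $S$ and $k\in S$. Let $s_k<t<t'<d_k$, and write $t=s_k+up_k$. Then:*

(a) $\delta p_k\le d_k-s_k\le(\delta+0.083)p_k<p_k$;

(b) $c\le p_kf_k(t)\le\min\{\rho,ce^u\}$, $\;F_k(t)\ge cu+cu^2/3$, *and* $f_k(t')\ge\alpha f_k(t)$;

(c) $E[\tau_k]\le s_k+(c-\frac12)p_k+\frac1{3\rho}\int_0^\infty\pi_k(1-F_k)$.

*Proof.* By (4), $c+\frac23F_k\le p_kf_k\le c+F_k$. Hence $\frac32c(e^{2u/3}-1)\le F_k(t)\le c(e^u-1)$. Since $\frac32\ln(1+\frac2{3c})<0.8214$, this gives (a) and the first two parts of (b). The last part of (b) follows from $c+\frac23F_k\ge\alpha(c+F_k)$.

For (c), rewrite (4) as $1=(p_kf_k+\frac13\pi_kF_k)/(c+F_k)$. Multiplying by $1-F_k$ and integrating gives
$$E[\tau_k]-s_k=p_k\int_0^1\frac{1-y}{c+y}\,dy+\frac13\int_{s_k}^{d_k}\pi_k(1-F_k)\frac{F_k}{c+F_k}.$$
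The first integral is $\rho\delta-1=c-\frac12$ by (1), and $F_k/(c+F_k)\le1/\rho$. □

As is customary with Smith's rule, we analyze each prefix $A=\{1,\dots,h\}$ separately. Put $B=A\cap S$ and
$$P=\sum_{j\in A}x_jp_j,\qquad Q=\sum_{j\in A}x_jp_j^2,\qquad X=\sum_{j\in A}x_jp_js_j .$$
For $j\in B$, consider the queue of $B$ and define:

- $t_j$, the beginning of the busy period that contains $\tau_j$;
- $\Delta_j=\tau_j-t_j$, the age of this period when $j$ arrives;
- $Y_j$, the total work of the earlier busy periods.

On the real machine, let $V(t)$ be the unfinished work at time $t$ of the jobs in $B$ that arrived before $t$, plus the remaining processing time of the running job if it belongs to $S\setminus A$. Finally, let
$$\varphi_{kj}=\frac1{p_j}\int_{R_j}|R_k\cap(0,t]|\,dt .$$

The first of the following lemmas bounds the delay caused by jobs of lower priority. The second shows that enough work is done while jobs wait for their arrival times.

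**Lemma 4.** *For every fixed $S$ and $j\in B$,*
$$E[V(t_j)]\le\tfrac23E[Y_j]+c\sum_{k\in S\setminus A}\varphi_{kj}.$$

**Lemma 5.** *Under (2) and (3), with the expectation taken over both $S$ and the arrival times,*
$$E\Big[\sum_{j\in B}p_j(\alpha\Delta_j+\kappa Y_j)\Big]\ge\frac g2(P^2-Q).$$

**Theorem 6.** *Under (2) and (3), Algorithm DELAY starts no job $j$ before $s_j$, and*
$$E\Big[\sum_{j\in S}w_jC_j\Big]\le\rho\sum_{j=1}^nx_jw_j(s_j+p_j).$$

*Proof.* The first claim holds because $\tau_j\ge s_j$. The vector $(w_j/p_j)_j$ is a nonnegative combination of indicator vectors of prefixes. It is thus enough to show, for every prefix $A$, that
$$E\Big[\sum_{j\in B}p_jC_j\Big]\le\rho(X+Q). \tag{5}$$

The sum $\sum_{j\in B}p_j(C_j-p_j/2)$ is the integral of $t$ over the times at which the machine works on $B$. This set of times does not change if the jobs of $B$ keep their priority over $S\setminus A$ but are served among themselves in order of arrival. Neither does $V$. So assume that they are served in this order.

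The real machine always has at least as much unfinished work from $B$ as the queue of $B$. Hence, between $t_j$ and the start of $j$, it neither idles nor starts a job outside $A$. Job $j$ therefore starts at $t_j+V(t_j)$ plus the work of $B$ arriving in $[t_j,\tau_j)$. Summing over $j$ gives
$$\sum_{j\in B}p_jC_j=\sum_{j\in B}p_j\big(\tau_j+p_j-\Delta_j-Y_j+V(t_j)\big)+\sum_{l,j\in B,\ l<j}p_lp_j .$$

The queue of $B$ is busy for $\Delta_j+Y_j$ time units before $\tau_j$. Since $\{l\in S:l<j\}\subseteq B\setminus\{j\}$, we have $\int\pi_j(1-F_j)\le E[\Delta_j+Y_j]$ for fixed $S$. Lemma 3(c) and Lemma 4 now bound the expectation of the bracket, for fixed $S$, by
$$s_j+(c+\tfrac12)p_j+c\sum_{k\in S\setminus A}\varphi_{kj}-E[\alpha\Delta_j+\kappa Y_j].$$

By (2), $\sum_kx_k\varphi_{kj}\le s_j+p_j/2$. Also, $p_j\varphi_{kj}+p_k\varphi_{jk}=p_jp_k$ for all $j$ and $k$, including $j=k$. Consequently,
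$$\sum_{j\in A}\sum_{k\notin A}x_jx_kp_j\varphi_{kj}\le X+\frac Q2-\frac{P^2}2 .$$
Averaging over $S$ and using (3) and Lemma 5, we bound the left-hand side of (5) by
$$X+(c+\tfrac12)Q+c\Big(X+\frac Q2-\frac{P^2}2\Big)-\frac g2(P^2-Q)+\frac{P^2}2 .$$
Since $c+g=1$, this equals $\rho(X+Q)$. □

For unrelated machines, where processing times $p_{ij}$ and release dates $r_{ij}$ depend on the machine $i$, we use the nonpreemptive time-indexed LP of [IL16]. Its variable $y_{ijs}\ge0$, for $s\ge r_{ij}$, is the fraction of job $j$ that starts on machine $i$ at time $s$. The fractions of each job sum to 1, and those running on a machine at any one time sum to at most 1. The value of $y$ is $\sum w_jy_{ijs}(s+p_{ij})$.

**Corollary 7.** (a) *For $P\,|\,r_j\,|\sum w_jC_j$, every pairwise uniform assignment has expected cost at most $\rho\,\mathrm{OPT}$. No smaller constant has this property for all $m$.*

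(b) *For $R\,|\,r_{ij}\,|\sum w_jC_j$, let $y$ be feasible for the above LP. If each job $j$ goes to machine $i$ with probability $\sum_sy_{ijs}$, pairwise independently, then the expected cost of the assignment is at most $\rho$ times the value of $y$.*

*Proof.* For (a), let $s_j$ be the starting time of $j$ in an optimal schedule, and let $x_j=1/m$. Apply Theorem 6 to each machine and sum. Tightness is Theorem 1.

For (b), let each job $j$ on machine $i$ choose $s$ with probability proportional to $y_{ijs}$, using fresh randomness. Apply Theorem 6 on machine $i$ to the pairs $(j,s)$ with $x_{(j,s)}=y_{ijs}>0$. Two pairs belonging to the same job never occur together, so (3) holds. □

*Remark 8.* Algorithm DELAY serves only to certify that good schedules exist. Running the approximation scheme of Afrati et al. [ABC+99] for $1\,|\,r_j\,|\sum w_jC_j$ on each machine attains the factor $\rho+\varepsilon$ in polynomial time, for any fixed $\varepsilon>0$. The LP in (b) cannot be replaced by that of [SS97], whose integrality gap is 2.

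## 4 Blocking by Jobs of Lower Priority

*Proof of Lemma 4.* Fix $S$ and $j$, and write $t=t_j$. Let $b$ be the indicator function of the times at which the queue of $B$ is busy, so that $Y_j=\int_0^tb$. For $k\in S\setminus A$ put
$$\Psi_k=p_k-\int_{\tau_k}^{\min\{t,d_k\}}\big(1-\tfrac13b\big)\quad\text{if }\tau_k<t,$$
and $\Psi_k=0$ otherwise. By Lemma 3(a), $\Psi_k\ge0$. Let $\widehat\Psi_k=\max\{\Psi_k,0.7p_k\}$ if $s_k+p_k<t$, and $\widehat\Psi_k=\Psi_k$ otherwise.

*Step 1. We show that $E[V(t)-\frac23Y_j]\le\sum_{k\in S\setminus A}E[\widehat\Psi_k]$.*

The queue of $B$ is empty just before $t$. So if $V(t)>0$, some job of $S\setminus A$ has started before $t$. Call the last such job $k$ *critical*, and let $\sigma$ be its starting time. No work of $B$ is pending at $\sigma$. The machine does not idle in $(\sigma,t)$, for otherwise it would agree with the queue from then on and $V(t)$ would vanish. Hence $V(t)=p_k-\int_\sigma^t(1-b)$, and
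$$V(t)-\tfrac23Y_j=p_k-\int_{\tau_k}^t\big(1-\tfrac13b\big)+\int_{\tau_k}^\sigma(1-b)-\tfrac23\int_0^{\tau_k}b .$$
The first two terms on the right sum to at most $\Psi_k-\frac23(\sigma-d_k)^+$. The third is at most $0.7\int_{\tau_k}^\sigma(1-b)+0.3(\sigma-\tau_k)$. Therefore
$$V(t)-\tfrac23Y_j\le\Psi_k+0.7\int_{\tau_k}^\sigma(1-b)+0.3\big(\min\{\sigma,d_k\}-\tau_k\big)-\tfrac23\int_0^{\tau_k}b . \tag{6}$$

Fix $k$ and all arrival times except $\tau_k$, and run Step 3 of the algorithm without $k$. Consider the closure of the set of times at which this schedule is idle or starts a job of index greater than $k$. Then $\sigma$ is the first point of this set at or after $\tau_k$. Let $v$ be its last point at or before $\tau_k$.

Either $v=\tau_k=\sigma$, or $\tau_k$ lies in a gap $(v,\sigma)$ of the set. All values of $\tau_k$ in one gap produce the same schedule, so the gap determines whether $k$ is critical. Given the gap, $\tau_k$ ranges over $(v,\sigma)\cap(s_k,d_k)$, with a density that varies by a factor of at most $\rho/c<2.1$. Thus, given the gap,
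$$E[\min\{\sigma,d_k\}-\tau_k]\le2.1\,E[\tau_k-v].$$
Furthermore,
$$0.63(\tau_k-v)\le0.7\int_v^{\tau_k}(1-b)+\tfrac23\int_0^{\tau_k}b .$$
In expectation over the event that $k$ is critical, we may therefore replace the right-hand side of (6) by $\Psi_k+0.7\int_v^\sigma(1-b)$.

The machine works throughout $(v,\sigma)$, and no work of $B$ is carried over at either end. So $\int_v^\sigma(1-b)$ is the total length of the jobs $l\in S\setminus A$ processed in this interval. These jobs differ from $k$ and satisfy $s_l+p_l\le\sigma<t$. The replacement is thus at most $\sum_l\widehat\Psi_l$. At most one job is critical, and $V(t)=0$ if none is. This completes Step 1.

*Step 2. We show that $E[\widehat\Psi_k\mid\tau_j]\le c\min\{(\tau_j-s_k)^+,\,0.91p_k\}$.*

First fix all arrival times of $B$. This fixes $t$ and $b$. Let $t'=\min\{t,d_k\}$. If $t'\le s_k$, then $\Psi_k=0$. Otherwise, (4) gives
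$$E[\Psi_k]=p_kF_k(t')-\int_{s_k}^{t'}\big(1-\tfrac13b\big)F_k=\int_{s_k}^{t'}\Big(c+\tfrac13(b-\pi_k)F_k\Big). \tag{7}$$
The last integrand is positive. Replacing $t'$ by $d_k$ and $b$ by 1 shows that $E[\Psi_k]\le p_k-\frac23E[d_k-\tau_k]$. If $s_k+p_k<t$, we have directly $\widehat\Psi_k\le p_k-\frac23\min\{d_k-\tau_k,0.45p_k\}$. As $p_kf_k\le\rho$, in every case
$$E[\widehat\Psi_k]\le p_k-\tfrac23p_k\int_0^{0.45}(1-\rho u)\,du<0.83p_k<0.91c\,p_k .$$

Now fix only $\tau_j$. It remains to treat $s_k<\tau_j\le s_k+p_k$, in which case $\widehat\Psi_k=\Psi_k$. Raise the upper limit in (7) to $\min\{\tau_j,d_k\}$. Before $\tau_j$, the function $b$ describes the queue of $B\setminus\{j\}$, whose jobs all have index less than $k$. Hence $E[b]\le\pi_k$ there, and $E[\Psi_k\mid\tau_j]\le c(\tau_j-s_k)$.

*Step 3. We show that $E[\min\{(\tau_j-s_k)^+,0.91p_k\}]\le\varphi_{kj}$.*

Let $I$ be the initial part of $R_k$ of length $0.91p_k$. Put $U(z)=|R_j\cap(z,\infty)|/p_j$ and $D=1-F_j-U$. The two sides of the claim are $\int_I(1-F_j)$ and $\int_{R_k}U$, so we need
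$$\int_ID\le\int_{R_k\setminus I}U .$$
The function $D$ vanishes outside $R_j$. At $z=s_j+up_j\in R_j$, Lemma 3(b) gives $D(z)\le\max\{u-1,\ gu-cu^2/3\}$. Hence $D\le0.007$ everywhere, $D\le0$ for $u\ge0.3$, and $D\le-0.08$ for $0.7\le u\le0.9$. There are three cases.

- If $s_k\ge s_j+0.3p_j$, the left-hand side is nonpositive.
- If $s_k+p_k\le s_j+0.9p_j$, then $U\ge0.1$ on $R_k$. The left-hand side is at most $0.007p_k$ and the right-hand side at least $0.009p_k$.
- Otherwise, $R_k$ contains the range $0.7\le u\le0.9$, on which both $-D$ and $U$ are at least $0.08$. This range contributes at least $0.016p_j$ in our favor, while $\int D^+\le0.0021p_j$.

The three steps together prove the lemma. □

## 5 Savings in Idle Time

*Proof of Lemma 5.* Rescale time so that $P=1$. Put
$$\omega=\tfrac43,\qquad \theta=\frac{g\omega}\alpha<0.1383,\qquad \mu=\frac{\omega^2\rho\theta}2<0.236 ,$$
and note that $\alpha\theta^2\omega\rho/2=g\mu$ and $\theta\omega<\frac15$.

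We work with the modified lengths $\ell_j=\min\{1,\omega p_j\}$. By Lemma 3, $\ell_lf_l$ is at most $\omega\rho$ on $R_l$ and zero elsewhere. So (2) and (3) imply, for every function $K\ge0$ that does not depend on $S$,
$$E\Big[\sum_{l\in B\setminus\{j\}}\ell_lK(\tau_l)\ \Big|\ j\in S\Big]\le\omega\rho\int K . \tag{8}$$

*Distributing the target among the jobs.* Let
$$\chi(y)=y-\frac{y^2}2,\qquad N_j(y)=\int_0^1\min\{y,1-u\ell_j\}\,du,$$
and let $L_j$ be the sum of $\ell_l$ over the jobs of $B$ that arrive before $j$. We have
$$\ell_jN_j(L_j)=\int_{L_j}^{L_j+\ell_j}\min\{z,1\}\,dz-\frac{\ell_j^2}2 .$$
Since $\int_0^L\min\{z,1\}\,dz\ge L-\frac12$ for all $L\ge0$, summation gives
$$\sum_{j\in B}\ell_jN_j(L_j)\ge\sum_{j\in B}\chi(\ell_j)-\tfrac12 .$$
Moreover, $\frac12(P^2-Q)=\sum_{j\in A}x_j\chi(p_j)-\frac12$. Define the *surplus* of $j$ by
$$Z_j=p_j(\alpha\Delta_j+\kappa Y_j)-g\ell_jN_j(L_j).$$
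It then suffices to prove
$$E\Big[\sum_{j\in B}Z_j\Big]\ge-g\sum_{j\in A}x_j\big(\chi(\ell_j)-\chi(p_j)\big). \tag{9}$$
Every difference $\chi(\ell_j)-\chi(p_j)$ is nonnegative, and
$$\chi(\ell_j)-\chi(p_j)=\frac{p_j}3\Big(1-\frac{7p_j}6\Big)\quad\text{if }p_j\le\tfrac23. \tag{10}$$

Let $L_j^0$ be the part of $L_j$ that comes from the busy period of $j$. Then $N_j(L_j)\le\omega Y_j+N_j(L_j^0)$. As $g\omega^2<\kappa$, we get $Z_j\ge\alpha p_j(\Delta_j-\theta N_j(L_j^0))$.

We set aside a *reserve* $W_j=\alpha p_j(\Delta_j-0.14)$ if $\Delta_j>0.22$, and $W_j=0$ otherwise. Since $N_j\le1$, the remainder $Z_j'=Z_j-W_j$ satisfies
$$Z_j'\ge\begin{cases}\alpha p_j\big(\Delta_j-\theta N_j(L_j^0)\big)&\text{if }\Delta_j\le0.22,\\[2pt] 0&\text{otherwise.}\end{cases} \tag{11}$$
Call $j$ *small* if $p_j\le\frac25$, *medium* if $\frac25<p_j\le\frac23$, and *large* otherwise. For small and medium jobs we show that
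$$E[Z_j'\mid j\in S]\ge-g\big(\chi(\ell_j)-\chi(p_j)\big). \tag{12}$$
The large jobs will be paid for by the reserves.

*Small jobs.* For $z\in[0,1]$ let $\eta(z)=\int_z^1(1-u\ell_j)\,du$, so that $N_j(y)\le zy+\eta(z)$. For $\Delta\ge0$ let $K(\Delta)$ be the least $z\in[0,1]$ with $\theta\eta(z)\le\Delta$. The function $K$ is nonincreasing, and
$$\int_0^\infty K=\theta\int_0^1\eta=\theta\Big(\frac12-\frac{\ell_j}3\Big).$$
Every job $l$ counted in $L_j^0$ has $\tau_j-\tau_l\le\Delta_j$. Taking $z=K(\Delta_j)$ in (11) therefore gives
$$Z_j'\ge-\alpha\theta p_j\sum_{l\in B:\ \tau_l<\tau_j}\ell_lK(\tau_j-\tau_l).$$
By Lemma 3, $f_j$ is bounded by a function that does not depend on $S$ and has integral $c(e^\delta-1)+0.083\rho<1.16$. Integrating over $\tau_j$ with this bound and applying (8), we obtain
$$E[Z_j'\mid j\in S]\ge-1.16\,g\mu\,p_j\Big(1-\frac{8p_j}9\Big).$$
The linear inequality $0.274(1-8p/9)\le\frac13(1-7p/6)$ holds at $p=0$ and at $p=\frac25$. Together with (10), this proves (12) for small jobs.

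*A common estimate for medium and large jobs.* Let $\nu=1-\ell_j/2\le\frac{11}{15}$, so that $N_j(y)\le\min\{y,\nu\}$. Fix $S$ and all arrival times except $\tau_j$, and consider the queue of $B\setminus\{j\}$. If $j$ arrives while this queue is idle, then $Z_j'\ge0$.

Consider a busy period that begins at some time $a<d_j$. Let $y$ be the length of its part before $d_j$, and let $\Lambda$ be the sum of $\ell_l$ over its jobs that arrive before $d_j$. Put $\zeta=\theta\min\{\nu,\Lambda\}$, and note that $2.11\zeta<0.22$. If $j$ arrives in this period, then $\Delta_j=\tau_j-a$, and the first bound in (11) is at least $\alpha p_j(\Delta_j-\zeta)$.

Let $f^*\le\rho/p_j$ be the supremum of $f_j$ on $(a,a+\min\{y,\zeta\})$. The range $\Delta_j<\zeta$ contributes at least $-\alpha p_jf^*\zeta^2/2$ to $E[Z'_j]$. On $(a+\zeta,a+y)$ the density is at least $\alpha f^*$, by Lemma 3(b). So the contribution of the whole period is at least
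$$-\frac{\alpha\rho}2\,\zeta^2H(y/\zeta),\qquad\text{where }H(z)=\Big(1-\alpha\big((z-1)^+\big)^2\Big)^+ . \tag{13}$$
The function $H$ is nonincreasing and vanishes for $z\ge2.11$, so the cutoff at $0.22$ has no effect. Also, $\int_0^\infty H=1+\frac2{3\sqrt\alpha}<1.74$.

If the period ends by time $d_j$, then $y\ge\Lambda/\omega>5\zeta$, and (13) is zero. Only the period containing $d_j$ can cause a loss. From now on, $a,y,\Lambda,\zeta$ refer to this period. Let $D_j=\frac{\alpha\rho}2\zeta^2H(y/\zeta)$, or $D_j=0$ if there is no such period. The expectation of $Z'_j$ over $\tau_j$ is at least $-D_j$.

*Medium jobs.* We have $\zeta^2\le\theta^2\nu\Lambda$ and $\zeta\le\theta\nu$. Every job $l$ counted in $\Lambda$ has $d_j-\tau_l\le y$. Hence
$$D_j\le\frac{\alpha\rho\theta^2\nu}2\sum_{l\in B\setminus\{j\}:\ \tau_l<d_j}\ell_l\,H\Big(\frac{d_j-\tau_l}{\theta\nu}\Big).$$
The time $d_j$ depends on $S$, but it lies in a fixed interval of length $0.083p_j$. Taking the supremum over this interval bounds the coefficient of $\ell_l$ in the sum by a fixed function of $\tau_l$ with integral at most $1.74\theta\nu+0.083p_j$. By (8),
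$$E[D_j\mid j\in S]\le g\mu\rho\,\nu(1.74\theta\nu+0.083p_j)\le g\cdot0.452\,\nu(0.242\nu+0.083p_j).$$
Here $\nu=1-2p_j/3$. The factor multiplying $g$ is convex in $p_j$, and it is below $0.070$ at $p_j=\frac25$ and below $0.048$ at $p_j=\frac23$. The right-hand side of (10) is concave and exceeds $0.071$ and $0.049$ at these points. This proves (12) for medium jobs.

*Large jobs.* Now $\nu<\frac59$ and $\zeta<0.077$. Let $\mathcal E_j$ be the event that $j$ is the first large job of $B$ to arrive. Still keeping $S$ and the other arrival times fixed, we claim that
$$E\Big[Z_j'+\mathbf 1_{\mathcal E_j}\sum_{l\in B}W_l\Big]\ge0 . \tag{14}$$
We may assume that $D_j>0$. Then $y<2.11\zeta<0.163$ and $D_j<0.074\,\alpha\zeta$.

Suppose first that another large job arrives before $a$. If $j$ arrives in the period beginning at $a$, then $Y_j>\frac23$, so $\kappa p_jY_j\ge g\ell_j\nu$. This gives $Z_j\ge\alpha p_j\Delta_j$ and $Z_j'\ge0$. The period causes no loss after all, and (14) holds.

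Otherwise, let $M\ge\Lambda/\omega>5\zeta$ be the total work of the period. Suppose that $j$ arrives at time $a-z$ with $z>0.22$. Then $\mathcal E_j$ occurs. Since $\tau_j+p_j>d_j>a$, job $j$ keeps the queue of $B$ busy until $a$. Every job $l$ of the period thus has $\Delta_l\ge z$, and $\sum_lW_l\ge\alpha M(z-0.14)$. As $a-s_j\ge\delta p_j-0.163$ and $f_j\ge c/p_j$,
$$E\Big[\mathbf 1_{\mathcal E_j}\sum_lW_l\Big]\ge\frac{\alpha Mc}{p_j}\int_{0.22}^{\delta p_j-0.163}(z-0.14)\,dz=\alpha M\cdot\frac{c\big((\delta p_j-0.303)^2-0.0064\big)}{2p_j}.$$
The last fraction is increasing for $p_j\ge\frac23$ and exceeds $0.02$ at $p_j=\frac23$. The right-hand side is therefore at least $0.1\,\alpha\zeta>D_j$. This proves (14).

The events $\mathcal E_j$ are disjoint and the reserves are nonnegative. Averaging (14) and summing over the large jobs gives
$$E\Big[\sum_{j\in B\text{ large}}Z_j'+\sum_{l\in B}W_l\Big]\ge0 .$$
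Adding (12), multiplied by $x_j$, for all small and medium jobs yields (9). □
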